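# Causal discovery for time series with endogenous contexts and hidden confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Popescu et al. (2026) proved that context-specific causal skeletons of a time series can be recovered when the context is driven by the system itself. Their theorem requires every common cause to be measured. We remove this requirement: hidden series may be autocorrelated, may drive the context, and may be switched by it. Removing a spurious link can then require a test that reaches far beyond the maximal lag $\tau$. We prove that an explicit finite horizon always suffices, and we determine its size. If all system series are autocorrelated, it is $2\tau$, however many are hidden. Otherwise, for $\tau=1$ with $D$ observed and $h$ hidden series, the worst-case horizon is $2^D3^h$ up to a factor of the order of the number of contexts. For tests on persistent contexts it is governed by Landau's function. The last bound is, to our knowledge, new even for time series without contexts.

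---

A regime of a dynamical system is often produced by the system itself. Rain changes the moisture of the soil, and the moisture decides how heat is exchanged with the air. Popescu et al. (2026) model such regimes as endogenous context variables. Their Theorem 6.1 states that two algorithms, PAC-PCMCI$^+$ and SAC-PCMCI$^+$, recover the skeleton of each context-specific graph from an independence oracle. The first assumes that contexts persist. The second assumes that each variable has at most one context parent.

Both proofs rest on causal sufficiency (their Lemmas H.2 and H.6). This is a demanding assumption in the intended applications, where slow quantities such as groundwater often go unmeasured. Such a quantity carries information across many time steps. Whether it confounds two present variables can therefore depend on contexts from long ago, and it is unclear when a search for separating tests may stop.

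We contribute (1) a soundness theorem for endogenous contexts without causal sufficiency, (2) explicit horizons beyond which no test separates any further pair, and (3) models showing that these horizons are essentially optimal.

## 1. Related Work

**Endogenous contexts** Günther et al. (2024) introduced adaptive testing for i.i.d. data, Rabel et al. (2024) extended its Markov property, and Popescu et al. (2026) treated time series. These guarantees assume causal sufficiency. Lee (2026) reports spurious links when an input of an endogenous policy is hidden. Joint causal inference allows hidden confounders but targets the union graph (Mooij et al., 2020). Rabel & Runge (2025) and Hulsman et al. (2026) address unobserved regimes, which is a different problem. For context-specific Markov properties of finite graphs, see Boutilier et al. (1996) and *Causal identification that leverages context* (arXiv:2612.44901).

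**Hidden confounders in time series** Entner & Hoyer (2010), Malinsky & Spirtes (2018) and Gerhardus & Runge (2020) learn ancestral graphs of time-invariant systems on a window chosen by the user. Gerhardus (2024) shows that these graphs stabilize as the window grows. We know of no earlier bound on when this happens. Gerhardus et al. (2023) compute the marginal of a known infinite graph on a given window. Jahn et al. (2025) show that a bounded segment of a known periodic graph decides whether a causal effect is identifiable.

**Positioning** Our separation criterion is a variant of moralization (Lauritzen et al., 1990) and of the criterion of Boutilier et al. (1996). Cutting out repeated time slices is the pumping argument of automata theory, which Jahn et al. (2025) also use. Landau's function plays a similar role for unary automata (Chrobak, 1986). The new content is the sufficient horizon for context-specific discovery, together with the matching lower bounds.

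## 2. Preliminaries

There are $D$ observed system series, $h$ hidden system series, and an observed context series $C_t\in\{1,\dots,K\}$. The maximal lag is $\tau\ge1$, and we put $n=(D+h+1)\tau$. A **node** is a series at a time $t\le0$. An interval of times also denotes the set of nodes at these times.

Every node $v$ has a fixed set of **context parents**. Their values select its remaining parents and its mechanism. The node is a function of these parents and its own noise. All parents have lags in $\{0,\dots,\tau\}$, and these rules are invariant under time shifts. Context nodes may have observed and hidden parents.

A **history** $u=(u_t)_{t\le0}$ of context values thus defines a graph $G_u$. We write $\mathrm{Pa}_u$ for parents and $\mathrm{An}_u$ for ancestors, counting each node as its own ancestor. The **family** of $v$ is $\{v\}\cup\mathrm{Pa}_u(v)$. The edges into time $0$ depend only on the window $c=(u_{-\tau},\dots,u_0)$ and form the graph $G_c$. Our graphs are defined by the mechanisms. Popescu et al. also take observational support into account, and remove the difference by their sufficiency assumption.

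**Assumption 1** (Acyclicity). Every $G_u$ is acyclic.

The union of the graphs may contain cycles of any length. The equations are nevertheless uniquely solvable. No ancestor of $C_t$ has $C_t$ as a parent, so one can compute the ancestors at time $t$, then $C_t$, and then the rest of the slice.

**Assumption 2** (Regularity). The noises are mutually independent and independent of earlier nodes. Each mechanism has a conditional density with respect to a $\sigma$-finite measure. The process is stationary. From some fixed initial condition, the law of $\tau$ consecutive slices converges to the stationary law in total variation.

Some condition of the last kind is needed. Otherwise two unconnected hidden series could be constant in time and dependent.

## 3. Challenges

### 3.1. Confounding depends on the context history

*Example* (Reservoir). A hidden autocorrelated weather state $H_t$ drives rainfall $P_t$ and temperature $Y_t$. Rainfall fills a reservoir, whose hidden level $S_t$ drives seepage $X_t$. A gate $C_t$ responds to $P_{t-1}$. The edge $S_{t-1}\to S_t$ exists only if the gate is closed.

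Suppose the gate is closed at times $-1$ and $0$. There is no link between $X_0$ and $Y_0$. But if the gate may have been closed throughout, the path
$$X_0\leftarrow S_0\leftarrow\dots\leftarrow S_{-k}\leftarrow P_{-k}\leftarrow H_{-k}\to\dots\to H_0\to Y_0$$
is open for every $k$ beyond the conditioning set. So neither pooled tests nor tests on persistently closed periods separate the pair. It is separated if we select times at which the gate was *open* at lag 2 and closed afterwards, and condition on $P_0,P_{-1},P_{-2}$.

### 3.2. How far back to look

The example shows that a test may need to select a particular context history. Infinitely many tests are then available for each pair, and their failure up to a given lag does not obviously say anything about longer ones. We will see that the following common property removes this difficulty.

**Property 1** (Autocorrelation). Every system series $V$, observed or hidden, has the edge $V_{t-1}\to V_t$ in every $G_u$.

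## 4. Graphical objects

Fix observed nodes $X,Y$ in $[-\tau,0]$, at least one of them at time $0$.

**Definition 4.1** (Test). A test consists of a finite set $Z$ of other observed nodes and a **mask**, which assigns a value to each context node in $Z$. Its **horizon** is the largest lag in $Z$, or $0$ if $Z$ is empty. It **holds** if $X\perp\!\!\!\perp Y\mid Z$ on the event that the masked contexts take their assigned values. A history is **compatible** if it agrees with the mask.

A test without context nodes uses pooled data. Conditioning on a context without fixing its value is a conjunction of tests.

**Definition 4.2** (Separation). A test separates $X$ and $Y$ if the nodes outside $Z$ can be colored red and blue, with $X$ red and $Y$ blue, so that the following holds. For every compatible $u$, no node of $\mathrm{An}_u(\{X,Y\}\cup Z)$ has a family containing both colors.

Equivalently, $X$ and $Y$ are disconnected in the **connection graph**, which joins two nodes outside $Z$ whenever they share such a family for some compatible $u$. For $K=1$ this is d-separation.

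We consider two variants for a given window $c$. In the **general** variant, a test is *admissible* if its mask agrees with $c$ on $[-\tau,0]$. In the **persistent** variant, $c$ is constant and all masked values must equal this constant.

**Definition 4.3** (Limiting context skeleton). In either variant, $X$ and $Y$ are adjacent in $\mathcal S_c$ if no admissible test, of any horizon, separates them.

Every edge of $G_c$ between observed nodes belongs to $\mathcal S_c$. As in ancestral graphs, further adjacencies can arise from hidden variables. For $K=1$ these are the adjacencies at time $0$ of the limiting graph of Gerhardus (2024).

**Assumption 3** (Adjacency faithfulness). No admissible test holds for a pair that is adjacent in $\mathcal S_c$.

This assumption plays the role of Lemmas H.3 and H.7 of Popescu et al.

## 5. Causal discovery with hidden confounders

**Algorithm 1**

1. **Input:** a window $c$, a variant, and a horizon $W$.
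2. Connect all pairs of observed nodes in $[-\tau,0]$ that have an endpoint at time $0$.
3. For each pair, run the admissible tests of horizon at most $W$. Delete the link if one of them holds.
4. **Return** the remaining links.

The search includes masks that leave some contexts free, since fixing an endogenous context can open a collider. We require the masks that are used to have positive probability. In the persistent variant this is the persistence property of Popescu et al. with run length $W+1$.

## 6. Theoretical results

Landau's function $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ (Landau, 1903).

**Theorem 1** (Soundness without causal sufficiency). *Choose $W$ according to any row that applies.*

| | Setting | $W$ |
|---|---|---|
| (a) | $h=0$, either variant | $\tau$ |
| (b) | Property 1, any $h$, either variant | $2\tau$ |
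| (c) | any model, persistent variant | $3h\tau\,g(n)+n^2+3\tau$ |
| (d) | any model, general variant | $\big((K+1)\,2^D3^h\big)^\tau+3\tau$ |

*Under Assumption 1, two observed system nodes that are separated by some admissible test are separated by an admissible test of horizon at most $W$. Under Assumptions 1–3, the oracle version of Algorithm 1 returns exactly the links of $\mathcal S_c$ between system nodes.*

*In case (a) the same holds for links at context nodes, $\mathcal S_c$ is the skeleton of $G_c$, and only the independence of the noises is needed from Assumption 2. In case (b), if all $G_u$ have degree at most $\Delta$, tests with at most $\Delta^2$ system nodes suffice.*

Case (a) is the conclusion of Theorem 6.1 of Popescu et al., and we include it to make the relation explicit. The extension lies in (b)–(d). In case (b) the window $2\tau$ already used by PCMCI$^+$ suffices, and $h$ need not be known. For fixed $K,\tau,\Delta$, the number of tests needed is then polynomial in $D$.

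**Theorem 2** (The horizons are needed). *In each of the following cases there are a finite-valued model satisfying Assumptions 1 and 2, a window, and a pair of observed system nodes with this property: an admissible test of horizon $L$ separates the pair, but no test of smaller horizon holds.*

1. *Property 1, $K=1$ and any $\tau$, with $L=2\tau$.*
2. *$\tau=1$, $K=1$, $h=2$ and $D\ge5$, with $L=g(D-3)-1$.*
3. *$\tau=1$, $K=2$, $h=2$ and infinitely many $D$, with $L=2^{\Omega(D)}$.*
4. *$\tau=1$, $D\ge4$, $h\ge2$ and $K=D+2h-6$, with $L=2^{D-3}3^{h-2}-1$.*

*Cases 3 and 4 refer to the general variant. In all cases the context is i.i.d. uniform and each node has at most one context parent.*

Thus (b) is exact. For $\tau=1$, the worst-case persistent horizon is $\exp\big((1+o(1))\sqrt{n\ln n}\big)$, and (d) is attained up to a factor $O(D+h)$. The sparsity property of Popescu et al. does not prevent this growth. We prove Theorem 1 in App. A and Theorem 2 in App. B.

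## 7. Discussion and conclusion

**Summary** Context-specific skeletons can be learned in finitely many tests when contexts are endogenous and confounders are hidden. Autocorrelation keeps the necessary window short. Without it, two hidden series and a binary context can force an exponentially long window.

**Limitations** Like the theorem they extend, our results concern an oracle and unoriented links. Long masks select few samples. Cases (c) and (d) need an upper bound on $h$. With hidden series we treat only links between system nodes, and we add the density and convergence conditions of Assumption 2. Faithfulness is assumed, and we do not prove that every system of graphs admits a faithful model. The lower bounds apply to methods that delete a link only after finding an independence between its endpoints.

**Future work** Open questions include edge orientation, the exact exponential rate for fixed $K\ge2$, and the optimal dependence on $\tau$ in (c) and (d).

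## A. Proof of soundness

### A.1. Markov property

**Lemma A.1** (Locality). *Let $E$ be a set of nodes and $A=\mathrm{An}_u(E)\cap[t,0]$, where $t=-\infty$ is allowed. If $u'$ agrees with $u$ on the context parents of $A$, then the nodes of $A$ have the same parents in $G_{u'}$, and $\mathrm{An}_{u'}(E)\cap[t,0]=A$.*

*Proof.* The first claim holds by definition. The second follows because $A$ is the closure of $E\cap[t,0]$ under taking parents within $[t,0]$. ∎

**Lemma A.2** (Markov condition). *Under Assumptions 1 and 2, a separating test holds, provided its mask has positive probability.*

*Proof.* For $z\in\{X,Y\}\cup Z$, let $T(z)$ be the set of nodes outside $Z$ that have a directed path to $z$ in some compatible $G_u$, with no node of $Z$ before $z$. In particular $X\in T(X)$ and $Y\in T(Y)$.

Each $T(z)$ has a single color. Colors are constant along the part of such a path outside $Z$, which settles $z=X$ and $z=Y$. For $z\in Z$, the colored parents in one history share a color. If two compatible histories give $z$ different parents, then $z$ has an unmasked context parent. This node is colored and belongs to both families, so the two colors agree.

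Start the process at a remote time from the fixed initial condition. Let $\zeta$ be a value of $Z$ that agrees with the mask, and let $p_z$ be the density of the mechanism of $z$. Since the joint density is the product of the mechanism densities,
$$P(X\in a,\,Y\in b,\,Z\in d\zeta)=\mathbb E_{\mathrm{do}(Z=\zeta)}\Big[\mathbf 1_a(X)\,\mathbf 1_b(Y)\prod_{z\in Z}p_z\big(\zeta_z\mid \mathrm{Pa}(z)\big)\Big]\,d\zeta .$$

In the intervened model, the factor belonging to $z\in\{X,Y\}\cup Z$ depends only on the noises of $T(z)$. To see this, take two noise vectors that agree on $T(z)$. Let $u$ be the history produced by the first, extended arbitrarily into the past. It is compatible. By induction along $G_u$, all nodes with a path to $z$ of the above kind in $G_u$ take the same values under both vectors. The induction covers their context parents, so the same mechanisms are selected.

Red and blue noises are independent. The expectation therefore has the form $F(a,\zeta)F'(b,\zeta)$, and the test holds for the process started at a finite time.

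As the starting time recedes, the law of $(X,Y,Z)$ given the mask converges in total variation to its stationary version. Conditional independence is preserved under total variation limits (Lauritzen, 2024). ∎

By Lemma A.2 and Assumption 3, it remains to prove the claims about horizons.

### A.2. No hidden series

*Proof of (a).* Let $X,Y$ be non-adjacent in $G_c$. Name them so that $Y$ is at time $0$ and is not an ancestor of $X$. Let $Z$ consist of the parents of $Y$ in $G_c$, the contexts in $[-\tau,-1]$ other than $X$, and also $C_0$ if it is a proper ancestor of $X$ in $G_c$. Mask according to $c$.

In every compatible history, $Y$ has the same parents. It is not an ancestor of these or of any lagged node. If $X$ is at time $0$, all context parents of its ancestors at time $0$ are masked. By Lemma A.1 these ancestors never include $Y$.

Hence $Y\notin\mathrm{An}_u(\{X\}\cup Z)$ for every compatible $u$. Coloring $Y$ blue and all other nodes red separates the pair.

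The test also holds without densities or convergence. By the induction in Lemma A.2, the mask event and the values of $X$ and $Z$ on it do not depend on the noise of $Y$. On that event, $Y$ is a function of $Z$ and this noise. ∎

From now on $X$ and $Y$ are system nodes.

### A.3. Autocorrelated series

*Proof of (b).* Take an admissible separating test and its coloring. Draw an arrow from series $j$ to series $j'$ if some $G_u$ has an edge from a node of $j$ to a node of $j'$. Let $\mathcal A_X$ be the set of series from which the series of $X$ can be reached, including that series. Define $\mathcal A_Y$ likewise.

If the two sets are disjoint, the empty test separates: color $\mathcal A_X$ red and everything else blue. So assume that they intersect.

*Step 1: all sufficiently old nodes of $\mathcal A_X$ have one color.* The nodes of the series of $X$ that are older than $X$ and $Z$ form a chain of ancestors of $X$, so they share a color $\kappa$. Call a series $j$ *tied* if there are a time $t$, older than $X$ and $Z$, and a compatible history $u$ such that:

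- all nodes of $j$ before $t$ have color $\kappa$, and
- they are ancestors of $X$ in every history that agrees with $u$ from $t$ on.

The series of $X$ is tied. Let $j'$ be tied through $(t,u)$, and let $j\to j'$.

If $j$ is the context, this edge is present in all histories. So $j$ is tied through $(t-\tau,u)$.

Otherwise, change $u$ on $[t-1-\tau,t-1]$ so that the edge into $j'$ at time $t-1$ is present. Its tail is then an ancestor of $X$ and has color $\kappa$. By Property 1 the same holds for all older nodes of $j$. So $j$ is tied at time $t-1-\tau$.

By induction every series of $\mathcal A_X$ is tied.

*Step 2: one endpoint shares no family with a hidden node.* Step 1 also applies to $Y$, and it gives the same color $\kappa$ because $\mathcal A_X$ and $\mathcal A_Y$ intersect. Choose a compatible $u$ ending in $c$, constant in the persistent variant, and put $A=\mathrm{An}_u(X,Y)$.

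A hidden node of $A$ is joined to all older nodes of its series by a chain outside $Z$, so it has color $\kappa$. Let $U\in\{X,Y\}$ be the endpoint of the other color. If the family of a node of $A$ contains $U$, it contains neither a hidden node nor the other endpoint.

*Step 3: a short test.* These families belong to nodes of $A\cap[-\tau,0]$. Let $Z'$ consist of their members other than $U$, together with all context parents of $A\cap[-\tau,0]$. Mask according to $u$. This test is admissible, has horizon at most $2\tau$, and contains at most $\Delta^2$ system nodes.

By Lemma A.1, every history compatible with the new mask gives $X,Y$ the same ancestors in $[-\tau,0]$, with the same families. In particular, $Z'$ consists of ancestors of $X,Y$. Giving $U$ one color and all other nodes outside $Z'$ the other color separates the pair. ∎

### A.4. A normal form for tests

For a history $u$ and $w\ge\tau$, let $A_w=\mathrm{An}_u(X,Y)\cap[-w,0]$. The **normal test** $\mathcal N(u,w)$ conditions on the observed nodes of $A_w\cup\mathrm{Pa}_u(A_w)$ other than $X,Y$, and masks according to $u$. Its horizon is at most $w+\tau$.

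By Lemma A.1, $A_w$ and its families are the same in all compatible histories. In each of them the conditioning set consists of ancestors of $X,Y$.

**Lemma A.3.** *Let $w\ge\tau$. If a test of horizon at most $w$ separates $X,Y$ and $u$ is compatible with it, then $\mathcal N(u,w)$ separates $X,Y$.*

*Proof.* Let $Z$ and $Z'$ be the old and the new conditioning set. Keep the old colors outside $Z'$, and color $Z\setminus Z'$ arbitrarily. Let $u'$ be compatible with the new mask.

The nodes of $Z\setminus Z'$ lie in $[-w,0]\setminus A_w$, so they are not ancestors of $X,Y$ in $G_{u'}$. Overwrite $u'$ by $u$ at the contexts among them. The result $u''$ is compatible with the old mask.

By Lemma A.1, the ancestors of $X,Y$ and their families are the same in $G_{u'}$ and $G_{u''}$. These families avoid $Z\setminus Z'$, and none contained both colors before. ∎

### A.5. Persistent masks

**Lemma A.4** (Chains of identical blocks). *Glue $k$ copies of a finite undirected graph in a row along disjoint interfaces $I_0,\dots,I_k$ of at most $m$ nodes each. Copy $j$ contains $I_{j-1}$ and $I_j$, and the copies are otherwise disjoint. For $k\ge3m$, the connectivity relation on $I_0\cup I_k$ is the same for $k$ and $k+m!$.*

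*Proof.* Consider the partition of $I_0$ induced by the first $j$ copies. It coarsens as $j$ grows, and each term is a fixed function of the previous term. It is therefore constant for $j\ge m$. The same holds from the other end.

Consequently, in the whole chain, all $I_j$ with $m\le j\le k-m$ carry the same partition, namely the join of the two stable partitions. For two consecutive such interfaces, connectivity is generated by one copy and the two stable partitions. It defines a partial bijection $\sigma$ of the classes, which depends on neither $j$ nor $k$.

A path between two interfaces meets every interface between them. So connectivity between $I_m$ and $I_{k-m}$ is given by $\sigma^{k-2m}$. The relations on $I_0\cup I_m$ and on $I_{k-m}\cup I_k$ do not depend on $k$. Hence $\sigma^{k-2m}$ determines the relation on $I_0\cup I_k$.

For $i\ge m$, the map $\sigma^i$ is defined only on the cycles of $\sigma$. Thus $\sigma^{i+m!}=\sigma^i$. ∎

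We also use a standard fact (Rosenblatt, 1957; Schwarz, 1970). An $n\times n$ Boolean matrix $Q$ satisfies $Q^{i+p}=Q^i$ for all $i\ge(n-1)^2+1$, where $p$ is the least common multiple of the periods of its strongly connected components that contain a cycle. In particular $p\le g(n)$.

*Proof of (c).* By (a) we may assume $h\ge1$. Let $u$ be the constant history and $A=\mathrm{An}_u(X,Y)$.

*Step 1: $A$ is eventually periodic.* For $s\le-\tau$ put
$$F_s=\mathrm{Pa}_u(A\cap[s,0])\cap[s-\tau,s-1].$$
The slice of $A$ at time $s-1$ is the closure of the slice of $F_s$ at that time under contemporaneous parents. The set $F_{s-1}$ consists of the lagged parents of this slice and the older nodes of $F_s$.

Up to translation, $F_s\mapsto F_{s-1}$ is thus a fixed union-preserving map on subsets of $n$ positions, that is, a Boolean matrix. So the sets $F_s$ with $s\le s_0:=-\tau-n^2$, and the part of $A$ before $s_0$, have a period $p\le g(n)$. Since $g(n)\ge n\ge2\tau$, we can pass to a multiple of $p$ and assume $\tau\le p\le g(n)$.

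*Step 2: the connection graph is a chain.* Put $s_j=s_0-jp$ and $\mathcal N_k=\mathcal N(u,\tau-s_k)$. Let $I_j$ be the set of hidden nodes of $A$ in $[s_j-\tau,s_j-1]$, so that $|I_j|\le m:=h\tau$. Split the connection graph of $\mathcal N_k$ according to the time of the node whose family produces an edge:

- Times from $s_0$ on give a *head*, which contains $X,Y$ and does not depend on $k$.
- The periods $[s_j,s_{j-1}-1]$, for $1\le j\le k$, give $k$ translates of one graph on hidden nodes.
- Times before $s_k$ give a *tail*. It is determined by $F_{s_k}$ and the part of the test before $s_k$, so up to translation it does not depend on $k$.

Consecutive pieces meet only in the interfaces $I_0,\dots,I_k$. Other pieces are disjoint, since $p\ge\tau$. By Lemma A.4, whether $\mathcal N_k$ separates is periodic in $k$ for $k\ge3m$.

*Step 3.* If some persistent test separates, then by Lemma A.3 so does $\mathcal N_k$ for all large $k$. By periodicity, so does $\mathcal N_{3m}$. This test is persistent and has horizon at most $3mp+n^2+3\tau$. ∎

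### A.6. General masks

*Proof of (d).* For $w\ge\tau$, call a test **$w$-regular** if its horizon is at most $w+\tau$ and, for some compatible $u$, the set $A^*=\mathrm{An}_u(\{X,Y\}\cup Z)\cap[-w,0]$ satisfies:

- all observed nodes of $A^*$ other than $X,Y$ lie in $Z$, and
- all context parents of $A^*$ lie in $Z$.

By Lemma A.1, $A^*$ and its families are then the same for all compatible $u$. Normal tests are regular. So if the pair can be separated, Lemma A.3, applied to a compatible history ending in $c$, gives an admissible regular separating test. Choose one with minimal $w$, and fix its coloring.

Label the nodes of $[-w,-\tau-1]$ as follows. A node outside $A^*$ is *unused*. Within $A^*$, an observed system node is *used*, a context node is labeled by its masked value, and a hidden node by its color. A block $J_s=[s-\tau,s-1]$ has at most
$$\Lambda=\big((K+1)2^D3^h\big)^\tau$$
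possible labelings.

Suppose $w\ge\Lambda+2\tau$. Then $J_s$ and $J_{s'}$ have equal labelings for some $-w+\tau\le s<s'\le-\tau$. Delete the slices $s,\dots,s'-1$, and move all older slices forward by $\delta=s'-s$. Carry $Z$, the mask and the colors along. The new test is admissible, because $[-\tau,0]$ is untouched.

Let $u'$ be compatible with the new test. Define a history $u$, compatible with the old test, by $u_t=u'_t$ for $t\ge s'$, by $u_t=u'_{t+\delta}$ for $t<s$, and by any compatible values in between. Let $A'$ be the image of $\mathrm{An}_u(\{X,Y\}\cup Z)$ under the deletion and shift. Consider $v\in A'$.

- If $v$ was shifted, its family in $G_{u'}$ is the shift of its family in $G_u$.
- If $v$ was not shifted, its parents before $s'$ lie in $J_{s'}$. Because the labelings agree, its context parents have the same values as before, so its family is unchanged. For the same reason, each member of the family lies in $A'$ and keeps its color or its membership in the conditioning set.

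Thus $A'$ is closed under parents in $G_{u'}$, contains $X$, $Y$ and the new conditioning set, and has no family with both colors. So the new test separates.

The observed nodes of $A'\cap[-w+\delta,0]$ other than $X,Y$, and the context parents of this set, are all conditioned on. The horizon is at most $w-\delta+\tau$. Hence the new test is $(w-\delta)$-regular, which contradicts minimality.

Therefore $w<\Lambda+2\tau$, and the horizon is below $\Lambda+3\tau$. ∎

## B. Proof of the lower bounds

We first turn open paths into dependence in a single stationary model. Parity constructions of this kind are classical for finite graphs (Geiger et al., 1990). The tags below make the mechanisms time-invariant.

**Lemma B.1.** *Suppose the context has no parents. Consider finitely many tests for $X,Y$. Assume that for each of them, $X$ and $Y$ are d-connected given the system nodes of $Z$ in some compatible $G_u$ with its context nodes deleted. Then none of the tests holds in some finite-valued model that respects the graphs, has an i.i.d. uniform context, and satisfies Assumption 2.*

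*Proof.* For each test choose a walk $\omega$ from $X$ to $Y$ in the given graph, with all colliders in $Z$, all non-colliders outside $Z$, and $X,Y$ only at its ends. A *tag* is a pair $(\omega,i)$, where $i$ is a position on $\omega$. The value of a system node will be a set of tags, each carrying a bit.

Every node of the series at position $i$ tosses its own fair coin for $(\omega,i)$. It receives this tag if all of the following hold:

- the coin shows heads;
- the translates of the walk edges pointing into position $i$ are present in the current context;
- the tails of these edges carry the corresponding tags $(\omega,i\pm1)$.

The bit is the sum modulo 2 of the bits of those tags. If no walk edge points into $i$, it is a fresh fair bit.

This recursion has bounded depth. So it defines a stationary process that forgets any initial condition after finitely many steps.

Fix a test, with its walk $\omega$ and history $u$. With positive probability, on a long stretch the context equals $u$ and the only heads are those for the positions of $\omega$ at their own nodes. On this event the system nodes of $Z$ carry only collider tags. If all fresh bits equal $b$, then every collider bit is $0$, and $X$ and $Y$ both carry the bit $b$. The value $\zeta$ of $Z$ is the same for $b=0$ and $b=1$.

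Conversely, suppose that $Z=\zeta$ and that $X,Y$ carry the end tags of $\omega$. These tags and the collider tags force all tags along the walk. The zero collider bits then force the bits of $X$ and $Y$ to agree. So given $Z=\zeta$, the bit pairs $(0,0)$ and $(1,1)$ are possible while $(0,1)$ is not, and the test fails. ∎

*Proof of Theorem 2.* In each construction the context has no parents. We exhibit a separating test of horizon $L$. We also show that, for any single history and with context nodes deleted, a valid coloring forces a node of lag $L$ into $Z$. By the moralization criterion for d-separation, Lemma B.1 then applies to all tests of smaller horizon.

**Case 1.** Take autocorrelated series $X,Y,O,H$, with $H$ hidden and with edges $H_t\to O_t$, $O_{t-\tau}\to X_t$ and $H_t\to Y_t$. The pair $X_{-\tau},Y_0$ is separated by $\{X_{-\tau-1},O_{-2\tau}\}$. The path
$$X_{-\tau}\leftarrow O_{-2\tau}\leftarrow H_{-2\tau}\to\dots\to H_0\to Y_0$$
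forces $O_{-2\tau}\in Z$.

**A common frame for cases 2–4.** Take observed series $X,Y,M$ and hidden series $R,B$, with edges
$$R_t\to X_t,\qquad B_t\to Y_t,\qquad B_{t-1}\to B_t,\qquad B_t\to M_t\to R_t .$$
The pair is $X_0,Y_0$, and "ancestor" refers to this pair. The only possible context parent of a node at time $t$ is $C_t$. All $B_t$ are blue ancestors. So if $R_{-L}$ is a red ancestor, then $M_{-L}$ can take neither color and must lie in $Z$.

**Cases 2 and 3.** Take a nondeterministic automaton with $D-3$ states over $K$ letters, whose shortest rejected word has length $L\ge1$. Add an observed series $O^q$ for each state $q$, with these edges:

- $O^q_t\to Y_t$ if $q$ is initial;
- $O^{q'}_{t-1}\to O^q_t$ if the letter $C_t$ leads from $q$ to $q'$;
- $R_t\to O^q_t$ and $R_{t-1}\to O^q_t$ if $q$ is accepting.

Then $O^q_{-s}$ is an ancestor exactly if the word $u_0u_{-1}\cdots u_{-s+1}$ can lead from an initial state to $q$. For $s<L$ this word is accepted, so $R_{-s}$ and $R_{-s-1}$ share the family of an ancestor. Hence $R_{-L}$ is a red ancestor in every history.

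Conversely, let $u$ spell a rejected word of length $L$. Condition on the observed ancestors in $[-L,0]$ other than the pair, masking by $u$. Color $X_0,R_0,\dots,R_{-L}$ red and the rest blue. No accepting state is an ancestor at time $-L$. So every family of an ancestor that contains a red node consists of red and conditioned nodes, and the test separates.

For case 2, take disjoint cycles whose lengths sum to $D-3$ and have least common multiple $g(D-3)$. Give each cycle one initial state, and let all its states accept except the predecessor of the initial state. Then $L=g(D-3)-1$.

For case 3, use the following result of Ellul et al. (2005): for infinitely many $r$ there is an $r$-state nondeterministic automaton over two letters whose shortest rejected word has length $2^{\Omega(r)}$.

**Case 4.** Add $D-3$ observed and $h-2$ hidden series $V^1,V^2,\dots$, called *digits*, each with the edge $V^i_t\to Y_t$. Given a history and a coloring, assign values to their nodes:

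- a non-ancestor has value $0$;
- an observed ancestor has value $1$;
- a hidden ancestor has value $1$ if red and $2$ if blue.

Read the values at time $t$ as a number $x_t$ in the mixed bases $2$ and $3$, with $V^1$ least significant. All digits at time $0$ are parents of $Y_0$, so $x_0=L=2^{D-3}3^{h-2}-1$.

There is a letter $(i,v)$ for each digit $i$ and each nonzero value $v$ it can take, and a letter *stop*. This gives $D+2h-6$ letters. If $C_t=(i,v)$, the additional edges are:

- $R_{t-1}\to R_t$;
- for $j<i$: $R_t\to V^j_t$, $B_t\to V^j_t$ and $V^j_{t-1}\to B_t$;
- if $V^i$ is hidden and $v=1$: $R_t\to V^i_t$;
- if $v=2$: $B_t\to V^i_t$ and $V^i_{t-1}\to R_t$;
- for $j>i$: $V^j_{t-1}\to V^j_t$.

If $C_t=\textit{stop}$, the additional edges are $R_t\to V^j_t$ and $B_t\to V^j_t$ for all $j$. Contemporaneous edges follow the order $C,B,M,R$, digits, $X,Y$, so Assumption 1 holds.

Consider a valid coloring in which $R_t$ is a red ancestor. A digit with both $R_t$ and $B_t$ as parents cannot be an ancestor. Hence *stop* at time $t$ requires $x_t=0$.

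The letter $(i,v)$ requires the lower digits to be $0$, and digit $i$ to be $0$ or $v$. At time $t-1$ the lower digits are then maximal, digit $i$ is at least $v-1$, and no higher digit has decreased. So $x_{t-1}\ge x_t-1$, and $R_{t-1}$ is a red ancestor. By induction, *stop* cannot occur at times $0,\dots,-L+1$, and $R_{-L}$ is a red ancestor.

Conversely, at each of the times $0,\dots,-L+1$ choose the letter given by the lowest nonzero digit and its value. This counts down from $L$ to $0$. Choose *stop* at time $-L$. Condition on the observed ancestors in $[-L,0]$ other than the pair, masking by this word.

Color red $X_0$, the nodes $R_0,\dots,R_{-L}$, and the hidden digits that have value $1$ in the countdown. Color everything else blue. By the list of edges, no family of an ancestor in $[-L,0]$ contains both colors. No red node has a parent before $-L$, and all nodes before $-L$ are blue. So this test of horizon $L$ separates. ∎
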